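# WB-graphs and matrix means: which ways of pooling allow direct estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A WB-graph compares a cluster of similar groups with a reference group, after averaging the covariance matrices within the cluster. A sparse WB-graph on $p$ nodes can be estimated from about $\log p$ observations, even if every group has a dense graph. We ask whether another matrix mean could replace the arithmetic one, and show that every other mean requires at least order $\sqrt p$ observations. More generally, order $p^{1-1/d}$ observations are necessary, where $d$ is the least degree of a noncommutative polynomial identity satisfied by the mean. For the power mean of integer order $t\ge2$, the minimax error is $(p^{t-1}/n^t)^{1/2}\wedge1$ up to a factor $\sqrt{\log p}$. For harmonic, geometric, log-Euclidean, Bures–Wasserstein and non-integer power means, consistent estimation is possible if and only if $n\ge p^{1-o(1)}$.

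**Keywords:** Differential networks, Matrix means, Minimax lower bounds, Polynomial identities

## 1 Introduction

In a Gaussian graphical model, the components of a vector $Y\sim N_p(0,\Sigma)$ are the nodes of a graph whose edges are the non-zero off-diagonal entries of $\Theta=\Sigma^{-1}$. With two groups, interest often lies in $\Theta_1-\Theta_2$. Zhao et al. (2014) estimate this difference directly, so that only the difference needs to be sparse. See also Yuan et al. (2017).

Pircalabelu (2022) extends this approach to several groups, motivated by an fMRI study in which older children and adults are contrasted with three-year-olds. With two similar groups and one reference group, the target, normalized as in Sections 3 and 4 of that paper, is the WB-graph

$$\Delta=\Big(\frac{\Sigma_1+\Sigma_2}{2}\Big)^{-1}-\Theta_3. \tag{1}$$

The arithmetic mean in (1) is not an obvious choice. It can create edges that neither group has, which the contrast $(\Theta_1+\Theta_2)/2-\Theta_3$ would avoid. In imaging, covariance matrices are also commonly averaged with geometric, log-Euclidean or power means (Arsigny et al., 2007; Dryden et al., 2009; Varoquaux et al., 2010).

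This raises the question of which means allow a sparse contrast to be estimated when $p$ is much larger than the sample size. We show that, up to weights, (1) is the only choice with logarithmic sample size. We also determine the cost of each of the standard alternatives.

## 2 Proposed framework

Consider $L=K+1$ independent samples of size $n$ from $N_p(0,\Sigma_l)$, $l=1,\dots,L$. The first $K$ groups are summarized by a matrix mean $\mathfrak M$, and the target is

$$\Delta=\mathfrak M(\Sigma_1,\dots,\Sigma_K)^{-1}-\Sigma_L^{-1}. \tag{2}$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms. The norm of a tuple is the largest norm of its members.

Fix $\kappa>1$ and $s\ge2$. Let $\mathcal P$ contain all tuples $(\Sigma_1,\dots,\Sigma_L)$ with spectra in $[1/\kappa,\kappa]$ for which $\Delta$ has at most $s$ non-zero entries. The minimax risk is

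$$\mathcal R(n,p)=\inf_{\hat\Delta}\sup_{\mathcal P}\mathbb E\|\hat\Delta-\Delta\|_\infty .$$

Our examples have $K=2$ and a weight $\alpha\in(0,1)$.

- The **power mean** of order $t\in\mathbb R$ is $\phi^{-1}\{(1-\alpha)\phi(A)+\alpha\phi(B)\}$, where $\phi(x)=x^t$ for $t\ne0$ and $\phi=\log$ for $t=0$. The order $t=1$ gives the WB-graph and $t=0$ the log-Euclidean mean. The order $t=-1$ gives $\Delta=(1-\alpha)\Theta_1+\alpha\Theta_2-\Theta_3$.
- The **geometric mean** is $A^{1/2}(A^{-1/2}BA^{-1/2})^\alpha A^{1/2}$.
- The **Bures–Wasserstein mean** is $\{(1-\alpha)I+\alpha F\}A\{(1-\alpha)I+\alpha F\}$, where $F=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$.

An *identity* of $\mathfrak M$ is a non-zero real polynomial $P$ in $L$ noncommuting variables such that

$$P\big(A_1,\dots,A_K,\mathfrak M(A_1,\dots,A_K)\big)=0$$

for all symmetric matrices $A_1,\dots,A_K$, of every size, with spectra in $(1/\kappa,\kappa)$. The *degree* $d(\mathfrak M)$ is the least degree of an identity, and is $\infty$ if there is none. Noncommutativity matters here. The scalar geometric mean satisfies $z^2=xy$, whereas the matrix geometric mean will turn out to satisfy no identity.

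The closest earlier lower bounds concern the explained variance in a regression with unknown design covariance. Verzelen and Gassiat (2018) show that it cannot be estimated consistently when $p$ is polynomially larger than $n$. Kong and Valiant (2018) give polynomial estimators with $n=o(p)$, together with further lower bounds. We borrow from this line of work both polynomial estimation and the idea of matching moments along random directions.

Those results involve one population, with no equation tying it to others. Here the covariance matrices must satisfy a nonlinear equation exactly in all but $s$ entries, and the issue is whether this large amount of information helps. Answering it requires matching mixed moments of noncommuting matrices within the constraint. It also requires a testing bound with the exact exponent for each number of matched moments.

Two other works use related objects for different purposes. Lee and Liu (2015) estimate an average of precision matrices under sparsity of the common and group-specific parts. Lodhia et al. (2022) compare arithmetic and harmonic means as estimators of one common covariance matrix.

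## 3 Computational aspects

For a word $w=l_1\cdots l_i$ in the letters $1,\dots,L$, let $|w|=i$ and $\Sigma_w=\Sigma_{l_1}\cdots\Sigma_{l_i}$. To estimate all words of length at most $j$, split each sample into $j$ parts of size $\lfloor n/j\rfloor$. Let $S_{l,h}$ be the uncentred sample covariance of part $h$ of group $l$. Then

$$\hat\Sigma_w=S_{l_1,1}\cdots S_{l_i,i} \tag{3}$$

is unbiased for $\Sigma_w$.

For the power mean of integer order $t\ge1$, we estimate $\Delta$ by the contrast (2) of a solution of

$$\min_{\tilde\Sigma\in\mathcal P}\ \max_{1\le|w|\le t}\|\tilde\Sigma_w-\hat\Sigma_w\|_\infty . \tag{4}$$

The minimum is attained because $\mathcal P$ is compact. We use (4) only to establish the rate, and do not claim that it can be solved efficiently. For the other examples, we approximate $\Delta$ by a polynomial in the $\Sigma_l$ and substitute (3) for each word.

## 4 Properties

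A mean assigns a positive definite matrix to each $K$-tuple of positive definite matrices of the same size. We impose three conditions.

**C1** For orthogonal $U$, $\mathfrak M(UA_1U^\top,\dots,UA_KU^\top)=U\,\mathfrak M(A_1,\dots,A_K)\,U^\top$.

**C2** $\mathfrak M(A_1\oplus B_1,\dots,A_K\oplus B_K)=\mathfrak M(A_1,\dots,A_K)\oplus\mathfrak M(B_1,\dots,B_K)$.

**C3** If $aI\preceq A_l\preceq bI$ for all $l\le K$, then $aI\preceq\mathfrak M(A_1,\dots,A_K)\preceq bI$.

All the examples satisfy these conditions; for the Bures–Wasserstein mean see Bhatia et al. (2019). Continuity is not assumed. Constants $c,C>0$ never depend on $n$ or $p$, and we put

$$r_k=\Big(\frac{p^{k-1}}{n^k}\Big)^{1/2}.$$

**Proposition 1.** *Assume C1–C3, and let $k$ be an integer with $2\le k\le d(\mathfrak M)$. There is $c>0$ such that, whenever $n\le cp$,*

$$\mathcal R(n,p)\ge c\min(1,r_k).$$

The proof compares $\Delta=0$ with a contrast that has a single edge at a known position. The difficulty therefore does not come from searching for edges. The proof is given in Appendix I.

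**Corollary 1.** *Assume C1–C3. Either $\mathfrak M$ is a weighted arithmetic mean on matrices with spectra in $(1/\kappa,\kappa)$, or $\mathcal R(n,p)\ge c\min(1,\sqrt p/n)$ whenever $n\le cp$.*

**Proposition 2.** *The power mean of order $t$ has degree $t$ if $t$ is a positive integer, and infinite degree for every other real $t$. The geometric and Bures–Wasserstein means have infinite degree.*

**Proposition 3.** *(i) For the power mean of positive integer order $t$ and $n\le p$,*

$$\mathcal R(n,p)\le C\min\big(1,r_t\sqrt{\log p}\big).$$

*(ii) For each mean of infinite degree in Proposition 2, and any sequence with $p\to\infty$,*

$$\mathcal R(n,p)\to0\quad\text{if and only if}\quad\liminf\frac{\log n}{\log p}\ge1 .$$

Propositions 2 and 3 are proved in Appendix II. They show that the exponent in Proposition 1 is attained in all the non-arithmetic examples, as summarized in Table 1.

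| Mean | Degree | Sample size for consistency |
|---|---|---|
| Arithmetic (WB-graph) | $1$ | $n\gg\log p$ suffices |
| Power, $t=2,3,\dots$ | $t$ | $p^{1-1/t}$, up to a logarithmic factor |
| Power, any other $t$, including $-1$, $0$, $1/2$ | $\infty$ | $p^{1-o(1)}$ |
| Geometric, Bures–Wasserstein | $\infty$ | $p^{1-o(1)}$ |

Table 1: Observations per group needed to estimate a contrast with a bounded number of edges.

The cost is not monotone in the order: $t=3/2$ needs almost $p$ observations, while $t=2$ needs about $\sqrt p$. The case $t=-1$ shows that direct estimation of $\Theta_1-\Theta_2$ does not extend to $\Theta_1+\Theta_2-2\Theta_3$ under sparsity of that contrast alone.

## 5 Discussion

The results give a statistical reason for the arithmetic mean in the WB-graph. Among all means satisfying C1–C3, only weighted arithmetic means allow a logarithmic sample size under sparsity of the contrast alone. This remains true when $\kappa$ is close to $1$, so that all groups are close in operator norm.

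The statements are worst-case statements for fixed $s$ and $\kappa$, and the constant in Proposition 1 is not explicit. In the hard instances, the similar groups differ by dense matrices of bounded rank. Further assumptions can remove the obstruction. For example, if $\Theta_1-\Theta_2$ is also sparse, then the contrast for $t=-1$ is a combination of sparse two-group differences.

We have not closed the factor $\sqrt{\log p}$ between the bounds. Nor have we proved a matching upper bound for every abstract mean of finite degree.

## Appendix I

Let $A=(A_1,\dots,A_L)$ be a tuple of symmetric matrices of size $2+m$ with spectra in $[1/\kappa,\kappa]$. Let $e=(e_1,e_2)$ consist of the first two coordinate vectors. Draw $O$ uniformly from the orthogonal group of size $p-2$, and put

$$\Sigma_l=(I_2\oplus O)(A_l\oplus I_{p-2-m})(I_2\oplus O)^\top . \tag{5}$$

Denote by $\mathbb P_A$ the law of all $N=Ln$ observations, averaged over $O$.

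**Lemma 1.** *Fix $m$ and $k\ge2$, and let $n\to\infty$ with $n/p\to0$. Let $A,A'$ be tuples as above, possibly varying with $(n,p)$, such that*

$$e^\top A_we=e^\top A'_we\quad(|w|\le k-1),\qquad \|A-A'\|=o(r_k).$$

*Then $\mathrm{TV}(\mathbb P_A,\mathbb P_{A'})\to0$.*

*Proof.* We approximate the likelihood by a Gaussian integral at a saddle point, as is done for spherical integrals by Guionnet and Maïda (2005). We then show that the log-likelihood ratio is almost constant.

*Step 1: the likelihood.* The data matrix is $(Y,X)$, where $Y$ has two columns and $X=(Z,G)O^\top$. Rows of $(Y,Z)$ in group $l$ have law $N(0,A_l)$, and $G$ is an independent standard Gaussian $N\times(p-2-m)$ matrix. By rotation invariance, it suffices to compare the laws of $(Y,S)$, where $S=XX^\top=ZZ^\top+GG^\top$.

Given $Y$, row $i$ of $Z$ in group $l$ has law $N(B_ly_i,R_l)$, where $y_i$ is row $i$ of $Y$ and

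$$\binom{0}{B_l}=A_le(e^\top A_le)^{-1}-e,\qquad 0\oplus R_l=A_l-A_le(e^\top A_le)^{-1}e^\top A_l. \tag{6}$$

The parameter $\theta=(B_l,R_l)_{l\le L}$ is a bounded Lipschitz function of $A$, and the $R_l$ have spectra in $[1/\kappa,\kappa]$. Stacking the rows of $Z$ gives a vector $z$ with conditional law $N(\mu,\mathbf R)$, where $\mu=(B_ly_i)_i$ and $\mathbf R$ is block diagonal. Put

$$\nu=p-m-N-3,\qquad\varepsilon=\sqrt{N/\nu},\qquad u=Y/\sqrt N,\qquad E=\nu S^{-1}-I,$$

and $\Gamma=Z^\top(I+E)Z/\nu$. Let $h$ be the Wishart density of $GG^\top$. Evaluating $h$ at $S-ZZ^\top$ shows that the density of $S$ given $Y$ is $h(S)J_A$, where

$$J_A=\mathbb E\Big[\exp(\|z\|^2/2)\det(I-\Gamma)^{\nu/2}\,\mathbf 1\{\Gamma\prec I\}\Big].$$

This expectation is over $z\sim N(\mu,\mathbf R)$, with $(Y,S)$ fixed.

With probability tending to one, the singular values of $G$ lie within $2\sqrt N$ of $\sqrt{p-2-m}$, and $\|(Y,Z)\|_F^2\le CN$. Hence, for a large constant $C_0\ge1$ that also bounds $\|\theta\|$, the event

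$$\mathcal G=\{\|u\|_F\le C_0,\ \|E\|\le C_0\varepsilon\}$$

has probability tending to one, uniformly in $A$.

*Step 2: the saddle point.* For a small symmetric $m\times m$ matrix $T$, let $H=(I+E)\otimes(I+T)-I$ and

$$f(T)=\frac1N\Big\{\log\det(I+\mathbf RH)+\mu^\top H(I+\mathbf RH)^{-1}\mu\Big\}. \tag{7}$$

Then $\mathbb E\exp(-z^\top Hz/2)=\exp(-Nf/2)$, and a variation of $H$ gives

$$N\,df=\operatorname{tr}\{(I+\mathbf RH)^{-1}\mathbf R\,dH\}+\mu^\top(I+H\mathbf R)^{-1}\,dH\,(I+\mathbf RH)^{-1}\mu. \tag{8}$$

Regard $\theta,u,E,\varepsilon,T$ as independent complex variables, with $\|\theta\|,\|u\|_F<2C_0$. We have $\|\mathbf R\|\le C$ and $\|\mu\|^2\le CN$. The power series of (7) therefore shows that $f$ is holomorphic and bounded when $\|E\|$ and $\|T\|$ are below a constant, uniformly in $N$.

By Cauchy's estimates, there is a constant $\rho>0$ such that, for $\|E\|,|\varepsilon|<\rho$, the right side of

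$$T=\{I-\varepsilon^2\nabla f(T)\}^{-1}-I \tag{9}$$

is a contraction on a fixed small ball. Its fixed point $T$ is holomorphic and satisfies $\|T\|\le C|\varepsilon|^2$. Consequently

$$\Phi(\theta,u,E,\varepsilon)=\varepsilon^{-2}\{\operatorname{tr}T-\log\det(I+T)\}-f(T) \tag{10}$$

is holomorphic and bounded on this domain, uniformly in $N$. Equation (9) says that $T$ is a critical point of the right side of (10).

Return to real data in $\mathcal G$. Let $V=(I+T)^{1/2}(I-\Gamma)(I+T)^{1/2}$ and $D=\operatorname{tr}(V-I)-\log\det V\ge0$, with $D=\infty$ unless $V\succ0$. Substitution gives the exact formula

$$J_A=\exp(N\Phi/2)\ \mathbb E_*\exp(-\nu D/2),$$

where $\mathbb E_*$ refers to the law of $z$ tilted by $\exp(-z^\top Hz/2)$. This law is Gaussian, with bounded covariance and mean of norm $O(\sqrt N)$.

Differentiating the Gaussian integral gives $\mathbb E_*\Gamma=\varepsilon^2\nabla f(T)$, so $\mathbb E_*V=I$ by (9). Each entry of $\nu\Gamma$ is a quadratic form in $z$ with a matrix of bounded norm, and thus has variance $O(N)$. Therefore $\nu\,\mathbb E_*\|V-I\|_F^2=O(\varepsilon^2)$. Since $D\le C\|V-I\|_F^2$ near $V=I$, it follows that $\nu D\to0$ in probability. As $D\ge0$,

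$$\log J_A=N\Phi/2+o(1)\quad\text{uniformly on }\mathcal G. \tag{11}$$

*Step 3: a sufficient condition.* Let $\Psi=\Phi(\theta,\cdot)-\Phi(\theta',\cdot)$. We claim that the total variation distance tends to zero if $Y$ has the same law under both tuples and, on $\mathcal G$,

$$|\Psi(u,E)-\Psi(\bar u,\bar E)|\le o(N^{-1/2})\big(\|u-\bar u\|_F+\|E-\bar E\|_F/\varepsilon\big). \tag{12}$$

Under $\mathbb P_A$, write $(Y,Z,G)$ as a bounded linear image of a standard Gaussian vector $\xi$. On $\mathcal G$ we have $\|(Z,G)\|\le C\sqrt\nu$ and $\|S^{-1}\|\le C/\nu$. Since $E-\bar E=\nu S^{-1}(\bar S-S)\bar S^{-1}$, both $u$ and $E/\varepsilon$ are $CN^{-1/2}$-Lipschitz functions of $\xi$ on $\mathcal G$, in Frobenius norm.

Thus $\ell=N\Psi/2$ is $o(1)$-Lipschitz on $\mathcal G$. Extend it to all $\xi$ with the same Lipschitz constant, and let $\bar\ell$ be its mean. Gaussian concentration gives $\exp(\bar\ell-\ell)\to1$ in $L^1$. By (11), the likelihood ratio $J_{A'}/J_A$ equals $\exp\{-\ell+o(1)\}$ on $\mathcal G$. Hence

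$$1-o(1)=\mathbb P_{A'}(\mathcal G)=\exp(-\bar\ell)\{1+o(1)\}.$$

So $\bar\ell\to0$, and the likelihood ratio tends to one in $\mathbb P_A$-probability. This proves the claim.

*Step 4: matching traces.* First compare two tuples of the form $I_2\oplus R_l$. Here $\mu=0$, so $\Phi$ does not depend on $u$. Since $T$ is a critical point, (8) gives $|d\Phi|\le CN^{-1/2}\|dE\|_F$. As $\varepsilon\to0$, (12) holds. In particular, for such a tuple, $S$ is asymptotically indistinguishable from a standard Wishart matrix.

Now append a diagonal block of fixed size, with spectra in $[1/\kappa,\kappa]$, to a general tuple $A$. This changes only the summand $GG^\top$ of $S$, which is independent of $(Y,Z)$. By the case just treated, $\mathbb P_A$ changes by $o(1)$ in total variation.

We may therefore replace $A_l$ by $A_l\oplus R'_l$ and $A'_l$ by $A'_l\oplus R_l$. The hypotheses are preserved, and now also $\operatorname{tr}R_w=\operatorname{tr}R'_w$ for every word $w$.

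*Step 5: cancellation.* Expand $\Phi(\theta,u,\zeta E,\zeta\varepsilon)=\sum_j\zeta^j\Phi_j$. Give weight one to the entries of the $B_l$ and weight two to those of the $R_l$. Call a series in $\zeta$ *tame* if, for every $j$, its $j$th coefficient is polynomial in $\theta$ of weight at most $2j$. Tameness is preserved by sums, products and locally uniform limits. Both $\zeta\mathbf R$ and $\zeta\mu\mu^\top$ are tame.

If $T/\zeta$ is tame, then so is $H/\zeta$. By (7) and (8), so are $f(T)$ and $\zeta\nabla f(T)$. The right side of (9), with $\zeta\varepsilon$ in place of $\varepsilon$, is then $\zeta$ times a tame series. Iterating from $T=0$ shows that $T/\zeta$ is tame at the fixed point. The expression in braces in (10) begins with $\operatorname{tr}T^2/2$, so $\Phi$ is tame.

Each $\Phi_j$ is also invariant under $(B_l,R_l)\mapsto(UB_l,UR_lU^\top)$ for orthogonal $U$. By the first fundamental theorem for the orthogonal group, polynomial invariants of vectors and symmetric matrices are generated by the quantities $\operatorname{tr}R_w$ and $v^\top R_wv'$ (Weyl, 1939; Procesi, 1976). Counting weights, $\Phi_j$ depends on $\theta$ only through traces and the matrices $B_l^\top R_wB_{l'}$ with $|w|\le j-1$. By (6), these matrices are determined by the $e^\top A_we$ with $|w|\le j+1$. Hence $\Phi_j(\theta)=\Phi_j(\theta')$ for $j\le k-2$.

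Let $\eta=\|A-A'\|$. Cauchy's estimate in $\theta$ gives $|\Psi|\le C\eta$ on the complex domain of Step 2. Take $\|u\|_F<2C_0$ and $\|E\|<2C_0\varepsilon$. The function $\zeta\mapsto\Psi(u,\zeta E,\zeta\varepsilon)$ is defined for $|\zeta|<\rho/(2C_0\varepsilon)$ and vanishes to order $k-1$ at zero. The Schwarz lemma gives $|\Psi(u,E,\varepsilon)|\le C\eta\varepsilon^{k-1}$.

Cauchy's estimate along complex lines in $(u,E)$ now yields (12), with the factor

$$C\eta\varepsilon^{k-1}\asymp N^{-1/2}\eta/r_k=o(N^{-1/2}).$$

Finally, $Y$ has the same law under both tuples because $k\ge2$. Step 3 completes the proof. □

Call a tuple *null* if its spectra lie in $(1/\kappa,\kappa)$ and $A_L=\mathfrak M(A_1,\dots,A_K)$.

**Lemma 2.** *Let $2\le k\le d(\mathfrak M)$. There is a fixed $m$ such that, for all small $\delta>0$, there are tuples $A,A'$ of size $2+m$, with spectra in $(1/\kappa,\kappa)$, for which:*

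1. *$A$ is null, and $A'$ has contrast $\delta(e_1e_2^\top+e_2e_1^\top)$;*
2. *$e^\top A_we=e^\top A'_we$ for $|w|\le k-1$;*
3. *$\|A-A'\|\le C\delta$.*

*Proof.* For a tuple $A$ and an orthonormal pair $v=(v_1,v_2)$, let $\pi(A,v)=(v^\top A_wv)_{1\le|w|\le k-1}$. This lies in the space $\mathcal V$ of families of $2\times2$ matrices in which reversing the word transposes the matrix. We first show that the values of $\pi$ on null tuples affinely span $\mathcal V$.

Otherwise, there are a non-zero $(C_w)\in\mathcal V$ and a number $c_0$ such that $\sum_w\langle C_w,v^\top A_wv\rangle=c_0$ for all null $A$ and all $v$. With $P_{ab}=\sum_w(C_w)_{ab}\,w$, this reads

$$v_1^\top P_{11}(A)v_1+v_2^\top P_{22}(A)v_2+2v_1^\top P_{12}(A)v_2=c_0 .$$

Apply it to $A\oplus\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. This tuple is null by C2 and C3.

Changing the sign of $v_2$ shows that the cross term vanishes for every orthonormal pair. Thus $P_{12}(A\oplus\mathbf 1)$ is scalar, and $P_{12}(A)=P_{12}(\mathbf 1)I$. Taking $v_2$ to be the last coordinate vector shows that the symmetric matrix $P_{11}(A)$ equals $\{c_0-P_{22}(\mathbf 1)\}I$. The same argument applies to $P_{22}$.

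Each $P_{ab}$ is therefore constant on null tuples. It has no constant term and has degree below $d(\mathfrak M)$, so it is zero. This contradicts the choice of $(C_w)$.

Choose null tuples $A^i$ and pairs $v^i$ whose images under $\pi$ are the vertices of a full-dimensional simplex in $\mathcal V$. Let $A^*=\bigoplus_iA^i$. For a probability vector $\lambda$, stack the matrices $\sqrt{\lambda_i}\,v^i$ into an orthonormal pair $v(\lambda)$. Then

$$\pi(A^*,v(\lambda))=\sum_i\lambda_i\,\pi(A^i,v^i).$$

By C1 we may rotate so that $v(\bar\lambda)=e$, where $\bar\lambda$ is uniform.

Obtain $A'$ from $A^*$ by subtracting $\delta(e_1e_2^\top+e_2e_1^\top)$ from the inverse of its last member. The point $\pi(A',e)$ has barycentric coordinates $\lambda=\bar\lambda+O(\delta)$, which are positive for small $\delta$. Since $v(\lambda)=e+O(\delta)$, the Gram–Schmidt procedure gives an orthogonal $U=I+O(\delta)$ with $Ue=v(\lambda)$. The tuple $A=U^\top A^*U$ has the required properties. □

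*Proof of Proposition 1.* Insert the tuples of Lemma 2 into (5). By C1–C3, for every $O$, both give elements of $\mathcal P$, with contrasts $0$ and $\delta(e_1e_2^\top+e_2e_1^\top)$.

Lemma 1 holds along every sequence satisfying its hypotheses. Hence there is $c_1>0$ such that the total variation distance is at most $1/2$ whenever $1/n$, $n/p$ and $\|A-A'\|/r_k$ are all at most $c_1$. Take $\delta=c_2\min(1,r_k)$ with $c_2$ small. Le Cam's bound for two mixtures gives $\mathcal R(n,p)\ge\delta/8$.

The finitely many values $n<1/c_1$ follow after decreasing $c$, since the risk is non-increasing in $n$. □

*Proof of Corollary 1.* If $d(\mathfrak M)\ge2$, apply Proposition 1 with $k=2$. Otherwise there is an identity of degree one. It must involve the last variable, so $\mathfrak M=a_0I+\sum_{l\le K}a_lA_l$. Condition C3 at equal scalar arguments gives $a_0=0$ and $\sum_{l=1}^Ka_l=1$. Increasing one scalar argument gives $a_l\ge0$. □

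## Appendix II

*Proof of Proposition 2.* For a positive integer $t$, the polynomial $z^t-(1-\alpha)x^t-\alpha y^t$ is an identity. This settles $t=1$. It remains to exclude identities of degree $k<t$ for integers $t\ge2$, and of every degree $k$ for the other means.

Let $x$ be positive diagonal and $b$ symmetric. Each of these means has an expansion

$$\mathfrak M(x,x+\tau b)=x+\alpha\tau b+\alpha(1-\alpha)\tau^2q+O(\tau^3),\qquad q_{ij}=\sum_aQ(x_i,x_a,x_j)\,b_{ia}b_{aj}.$$

For power means, the first two Taylor coefficients of $\phi(x+\tau b)_{ij}$ are $\phi[x_i,x_j]b_{ij}$ and $\sum_a\phi[x_i,x_a,x_j]b_{ia}b_{aj}$, where brackets denote divided differences (Bhatia, 1997). Comparing coefficients gives

$$Q(x_0,x_1,x_2)=\frac{\phi[x_0,x_1,x_2]}{\phi[x_0,x_2]}=\frac1{x_1-x_0}\Big(\frac{\phi[x_1,x_2]}{\phi[x_0,x_2]}-1\Big). \tag{13}$$

For the geometric mean, the binomial series gives $Q=-1/(2x_1)$. For the Bures–Wasserstein mean, $FxF=x+\tau b$, so the mean equals $x+\alpha\tau b-\alpha(1-\alpha)(F-I)x(F-I)$. Since $(F-I)_{ij}=\tau b_{ij}/(x_i+x_j)+O(\tau^2)$, this gives $Q=-x_1/\{(x_0+x_1)(x_1+x_2)\}$.

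Suppose that an identity of degree $k$ exists. Rewrite it in the variables

$$x,\qquad y-x,\qquad\frac{z-(1-\alpha)x-\alpha y}{\alpha(1-\alpha)},$$

and give them weights $0$, $1$ and $2$. Let $P_0\ne0$ be its part of lowest weight $h$. Letting $\tau\to0$ shows that $P_0(x,b,q)=0$ whenever $x$ has entries in $(1/\kappa,\kappa)$.

Take $x=\operatorname{diag}(x_0,\dots,x_h)$, and let $b$ be the adjacency matrix of the path $0,1,\dots,h$. Consider the $(0,h)$ entry of a word of weight $h$. Each factor $b$ must advance exactly one step along the path, and each factor $q$ exactly two. The entry is thus a monomial in the variables at the visited nodes, times a factor $Q(x_i,x_{i+1},x_{i+2})$ for each double step from $i$.

We show by induction on $h$ that these functions, over all words of weight $h$ and length at most $k$, are linearly independent. This will contradict $P_0\ne0$. For $h\le1$ they are distinct monomials.

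For $h\ge2$, fix $x_2,\dots,x_h$ and sort the words by their first steps. A linear relation takes the form

$$g(x_0)\,Q(x_0,x_1,x_2)+g_1(x_0,x_1)+g_2(x_0,x_1)\,Q(x_1,x_2,x_3)=0, \tag{14}$$

where the last term is absent if $h=2$. Here $g,g_1,g_2$ are polynomials, and $g$ collects the words whose first step is double. The other words contain at least two steps, so $g_1$ and $g_2$ have degree at most $k-2$ in $x_1$. By analyticity, (14) holds for all $x_0,x_1>0$. In each case $g=0$.

- For non-integer $t$ and for $t=0$, a non-zero $g$ would make $Q$ rational in $x_0$. By (13), $\phi$ would then be rational, which it is not.
- For negative integers $t$ and for the geometric mean, let $x_1\downarrow0$. Then $Q(x_0,x_1,x_2)$ is unbounded, while the last two terms of (14) stay bounded.
- For the Bures–Wasserstein mean, (14) is an identity of rational functions. If $x_0\ne x_2$, then $Q(x_0,x_1,x_2)$ has a pole at $x_1=-x_0$ and the last two terms do not.
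- For integers $t>k$, let $x_1\to\infty$. Then $Q(x_0,x_1,x_2)\asymp x_1^{t-2}$, while the last two terms are $O(x_1^{k-2})$.

Thus $g$ vanishes for all $x_2,\dots,x_h$. Compare powers of $x_0$ and apply the induction hypothesis with weight $h-2$. This eliminates all words whose first step is double. The same comparison with weight $h-1$ eliminates the others. □

**Lemma 3.** *Fix $j$ and let $n\ge\max(j,\log p)$. Uniformly over $\mathcal P$, with probability at least $1-1/p$,*

$$\max_{1\le|w|\le j}\|\hat\Sigma_w-\Sigma_w\|_\infty\le C\Big(\frac{\log p}{n}\Big)^{1/2}\Big(1+\frac pn\Big)^{(j-1)/2}.$$

*Proof.* Let $S$ be one factor in (3), based on $n'\asymp n$ observations with covariance $\Sigma$. For fixed unit vectors $u,v$ and any fixed $a>0$, with probability at least $1-p^{-a}$,

$$|u^\top(S-\Sigma)v|\le C\sqrt{\log p/n},\qquad\|Sv\|\le C\sqrt{1+p/n}.$$

The first bound is Bernstein's inequality. The second reduces by whitening to $\Sigma=I$. In that case $n'Sv$ has the law of $\chi^2v+\chi g$, where $\chi^2\sim\chi^2_{n'}$ and $g$ is an independent standard Gaussian vector in $v^\perp$.

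The $(a,b)$ entry of $\hat\Sigma_w-\Sigma_w$ equals

$$\sum_{h=1}^{i}e_a^\top\Sigma_{l_1}\cdots\Sigma_{l_{h-1}}(S_{l_h,h}-\Sigma_{l_h})S_{l_{h+1},h+1}\cdots S_{l_i,i}\,e_b .$$

Apply the two bounds to each random factor, conditionally on the factors to its right. A union bound over $O(p^2)$ events finishes the proof. □

*Proof of Proposition 3.* (i) Let $\lambda=r_t\sqrt{\log p}$. Every contrast has operator norm at most $\kappa$, so we may assume that $\lambda$ is small. Then $n\ge\max(t,\log p)$, and we work on the event of Lemma 3.

Write $\Sigma=\Sigma_L$, let $M$ be the power mean of the similar groups, and use tildes for the solution of (4). Since $M^t$ is an average of the $\Sigma_l^t$,

$$\|\tilde\Sigma^j-\Sigma^j\|_\infty\le C\lambda\quad(j\le t),\qquad\|\tilde M^t-M^t\|_\infty\le C\lambda. \tag{15}$$

Let $J$ consist of the coordinate vectors of the at most $2s$ nodes touched by $\Delta$ or $\tilde\Delta$, and write $\tilde\Delta=JDJ^\top$. Taking Schur complements,

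$$(J^\top\tilde\Sigma J)^{-1}+D=(J^\top\tilde MJ)^{-1}\succeq\kappa^{-1}I.$$

By (15), $(J^\top\Sigma J)^{-1}+D\succeq(2\kappa)^{-1}I$. Hence $\Sigma^{-1}+\tilde\Delta$ is positive definite, with inverse

$$M_0=\Sigma-\Sigma J\,D(I+J^\top\Sigma JD)^{-1}J^\top\Sigma .$$

The same formula with $\tilde\Sigma$ in place of $\Sigma$ gives $\tilde M$.

Expanding the power shows that $J^\top M_0^tJ$ is a fixed polynomial in the bounded matrices $D(I+J^\top\Sigma JD)^{-1}$ and $J^\top\Sigma^jJ$, $j\le t$. Each of them changes by $O(\lambda)$ when $\Sigma$ is replaced by $\tilde\Sigma$. Together with (15), this gives

$$\|J^\top(M_0^t-M^t)J\|_F\le C\lambda .$$

Put $W=\tilde\Delta-\Delta$ and $\Omega_\tau=M^{-1}+\tau W$ for $\tau\in[0,1]$. This segment joins $M^{-1}$ to $M_0^{-1}$ and satisfies $0\prec\Omega_\tau\preceq2\kappa I$. Therefore

$$-\frac{d}{d\tau}\operatorname{tr}(W\Omega_\tau^{-t})=\sum_{j=1}^t\operatorname{tr}\big(W\Omega_\tau^{-j}W\Omega_\tau^{-(t+1-j)}\big)\ge t(2\kappa)^{-t-1}\|W\|_F^2 .$$

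Integrating gives $c\|W\|_F^2\le\operatorname{tr}\{W(M^t-M_0^t)\}\le C\lambda\|W\|_F$, so $\|W\|_F\le C\lambda$. The exceptional event adds at most $2\kappa/p\le C\lambda$ to the risk.

(ii) Suppose that $n\le p^{1-\gamma}$ along a subsequence, for some $\gamma>0$. For an integer $k\ge\max(2,1/\gamma)$ we have $r_k\ge1$. Propositions 1 and 2 then bound the risk away from zero along that subsequence.

Conversely, consider the matrix functions of $(\Sigma_1,\Sigma_2,\Sigma_3)$ that are limits of polynomials in operator norm, uniformly over all sizes and all spectra in $[1/\kappa,\kappa]$. They form an algebra that is closed under uniform limits. By the Weierstrass theorem, this algebra is also closed under applying a continuous function to a symmetric member.

The formulas of Section 2 therefore place $\Delta$ in this algebra. Given $\eta>0$, choose a polynomial, independent of $p$, that is within $\eta$ of $\Delta$. Estimate its words by (3) and truncate the entries of the result to $[-\kappa,\kappa]$. If $\liminf\log n/\log p\ge1$, the bound in Lemma 3 tends to zero for every fixed $j$. Thus $\limsup\mathcal R(n,p)\le\eta$, and $\eta$ was arbitrary. □
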